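# On the Price of Robustness in Testing Unnormalized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein tests assess a model known only up to a normalizing constant without simulating from it, and recent versions tolerate contaminated data. We show that these two goals conflict for every test, and we determine the trade-off. Consider Huber's problem of deciding between two unnormalized models from $n$ observations, a fraction $\epsilon$ of which are outliers, using $r$ rounds of parallel density and score evaluations. For models with a Poincaré inequality and condition number $\kappa\ge r$, the smallest detectable total variation distance is $\epsilon\kappa/r+\sqrt{\kappa/(rn)}$, up to logarithmic factors. For high-dimensional strongly log-concave models with $\kappa\ge r^2$, it is $(\epsilon+n^{-1/2})\sqrt\kappa/r$, up to constants, over a range of evaluation budgets. With clean data, a larger sample can therefore replace sequential simulation. With contaminated data it cannot. Both rates are attained by a test with finite-sample level that compares each observation with the endpoint of a Langevin path started from it.

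## 1. Introduction

Goodness-of-fit (GOF) tests based on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) use a model $P$ only through its score at the observed points. They need neither a normalizing constant nor a sampler, which is why they are applied to energy-based models and Bayesian posteriors.

Liu and Briol (2025) made these tests robust. Their test is calibrated when a fraction $\epsilon$ of the data is arbitrary, and it still needs no simulation. They observed that it can be conservative, particularly for multimodal models. They also asked whether it is minimax optimal when the alternative is a neighborhood of a given distribution $Q$.

This is the problem of Huber (1965). When $P$ and $Q$ are fully known, their neighborhoods can be told apart once the total variation distance exceeds a multiple of $\epsilon+n^{-1/2}$. Whether anything similar is possible without simulation is a question about all tests for unnormalized models, so we study all of them. A test may evaluate the unnormalized densities and their scores at many points of its choice, in $r$ sequential rounds. A KSD test uses one round, whereas a Markov chain sampler uses many.

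Our contributions are listed below and in Table 1.

1. In Section 3, we prove that limited simulation amplifies contamination. The factor is $\kappa/r$, up to logarithms, for models of condition number $\kappa$. It is $\sqrt\kappa/r$ even for Gaussian models. In particular, no choice of kernel makes a KSD test minimax optimal in Huber's sense, uniformly over either class of models.
2. In Section 4, we construct a test that matches both lower bounds. Its level holds at every sample size, uniformly over the null, and without any assumption on mixing.

| Access to the models | Poincaré models | Strongly log-concave models | Result |
|---|---|---|---|
| Fully known | $\epsilon+n^{-1/2}$ | $\epsilon+n^{-1/2}$ | classical |
| One round | at least $\epsilon\kappa+\sqrt{\kappa/n}$ | at least $(\epsilon+n^{-1/2})\sqrt\kappa$ | Theorems 1, 2 |
| $r$ rounds | $\epsilon\kappa_r+\sqrt{\kappa_r/n}$ | $(\epsilon+n^{-1/2})\max(1,\sqrt\kappa/r)$ | Corollary 5 |

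*Table 1: Smallest detectable total variation distance, capped at a constant, with $\kappa_r=\max(1,\kappa/r)$. Logarithmic factors are omitted for Poincaré models.*

Robust testing between known distributions is well understood (Huber and Strassen, 1973; Chen et al., 2016; Vallinayagam et al., 2026). Other robust kernel tests require samples from the model (Sun and Zou, 2023; Schrab and Kim, 2025; Inouzhe, 2026), and the minimax theory of Hagrass et al. (2026) for KSD concerns clean data. Koehler et al. (2023) linked the efficiency of one procedure, score matching, to isoperimetry. The method closest to ours is that of Dombowsky et al. (2026), who use Markov chain draws to turn unnormalized likelihood ratios into e-values. To our knowledge, the trade-off between contamination, sample size and simulation in this problem was not previously known.

## 2. Background

Throughout, $c$ and $C$ are positive universal constants whose values may change. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

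### 2.1 Unnormalized Models and Tests with Limited Simulation

A model $P$ on $\mathbb R^d$ is specified by a positive unnormalized density $\tilde p\in\mathcal C^2$, with score $s_p=\nabla\log\tilde p$. For $\kappa\ge1$, we consider two classes.

- $\mathcal M_{\rm PI}$ contains the models with $\|\nabla^2\log\tilde p\|_{\rm op}\le\kappa$ that satisfy the Poincaré inequality $\mathrm{Var}_P(u)\le\mathbb E_P|\nabla u|^2$ for smooth $u$.
- $\mathcal M_{\rm LC}\subset\mathcal M_{\rm PI}$ contains the models with $I\preceq-\nabla^2\log\tilde p\preceq\kappa I$.

Setting the Poincaré constant to one is a choice of units. In general, $\kappa$ is its product with the Lipschitz constant of the score.

**Definition 1 (Test with $r$ rounds).** A query at $x$ returns $\log\tilde p(x)$, $\log\tilde q(x)$ and their gradients. An *$(r,m)$-test* observes $X_1,\dots,X_n$, makes $r$ rounds of at most $m$ queries each, and then accepts or rejects. The queries of a round may depend on the data, on earlier answers and on independent randomness. Computation is unrestricted, and all numerical parameters of the problem are known.

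A KSD test is a $(1,n)$-test whenever its kernel and threshold are computed from the data and the evaluations at the data. This includes tilted, aggregated and learned kernels, and the test of Liu and Briol (2025) with a prescribed or plug-in radius.

### 2.2 Robust Testing

Huber's neighborhood $\mathcal P(P;\epsilon)$ consists of the laws $(1-\epsilon)P+\epsilon R$ with $R$ arbitrary. Equivalently, it consists of the laws $F\ge(1-\epsilon)P$. Given independent observations with law $F$, we test
$$H_0:F\in\mathcal P(P;\epsilon)\qquad\text{against}\qquad H_1:F\in\mathcal P(Q;\epsilon).$$

**Definition 2 (Separation radius).** The risk of a test is the sum of its worst-case Type-I and Type-II errors. The worst cases are over the contamination and over all $\tilde p,\tilde q$ with $P,Q\in\mathcal M$ and $\mathrm{TV}(P,Q)\ge\rho$. Let $\mathcal R_{\mathcal M}(\rho)$ be the infimum of the risk over $(r,m)$-tests, and set
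$$\rho^*_{\mathcal M}=\inf\{\rho\in(0,1]:\mathcal R_{\mathcal M}(\rho)\le1/4\}.$$
No pair has distance one, so we set $\mathcal R_{\mathcal M}(1)=0$.

We will use two elementary facts. First, if $\mathrm{TV}(P,Q)\le\epsilon$, the law with density proportional to $\max(p,q)$ lies in both neighborhoods. Second, two Gaussians with equal covariance at Mahalanobis distance $t$ have total variation distance at most $t/2$, and at least $t/3$ if $t\le1$. Applied to $\mathcal N(0,I)$ and $\mathcal N(3\rho e_1,I)$, these give the classical bound, valid for both classes:
$$\mathcal R(\rho)\ge1/2\quad\text{if}\quad\rho\le1/10\ \text{ and }\ \rho\le\max(\epsilon,n^{-1/2})/4.\tag{1}$$

## 3. The Limits of Robustness without Simulation

Both results of this section hold for all $n,r,m\ge1$. Since the test is given access to $Q$, they also apply to GOF tests that are not.

### 3.1 Contamination is Amplified by the Condition Number

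The first result is proved in Appendix A.1.

**Theorem 1.** *Let $\Lambda=\log(3nmr\kappa)$ and $\bar\kappa=\max\{1,\kappa/(r\Lambda^3)\}$. If $d\ge C\Lambda$ and*
$$\rho\le\min\Big\{\tfrac1{10},\ c\big(\epsilon\bar\kappa+\sqrt{\bar\kappa/n}\big)\Big\},$$
*then $\mathcal R_{\rm PI}(\rho)\ge1/2$.*

Thus every one-round test fails at distance $1/10$ once $\epsilon\ge C\Lambda^3/\kappa$. More generally, detecting a distance $\rho\le1/10$ requires
$$r\ \ge\ c\,\frac{\epsilon\kappa}{\rho\Lambda^3}\tag{2}$$
rounds. The sample size and the number of parallel evaluations enter (2) only through a logarithm.

The hard model has two modes, joined by a network of passages that holds roughly a fraction $r/\kappa$ of the mass. The alternative changes the weights of the modes by order $\rho$. Contamination of mass about $\rho r/\kappa$, placed in the passages, imitates all local evidence of this change. Exposing the imitation requires crossing a passage, which takes more than $r$ rounds.

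**Remark 1 (Connection to the blindness of scores).** Score-based methods are known to miss mixture weights when almost no data fall between the modes (Wenliang and Kanagawa, 2020). With clean data, this is cured by a sample of size of order $\kappa/\rho^2$; see Theorem 4. The obstruction (2) persists at any polynomial sample size.

**Remark 2 (The role of normalization).** For normalized densities, the bounded statistic $(q-p)/(q+p)$ has mean at least $\rho^2$ under $Q$ and at most $-\rho^2$ under $P$. One round then tolerates $\epsilon$ of order $\rho^2$, whatever $\kappa$ is. The breakdown above is caused by the unknown constants.

**Remark 3 (Connection to lower bounds for sampling).** Lower bounds are known for parallel samplers (Zhou et al., 2024; Dogariu, 2026). A query bound linear in $\kappa$ is due to Zhou and Suzuki, as reported by Yuan et al. (2026). These do not imply Theorem 1, since a test already holds a large sample and only has to output one bit.

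### 3.2 Amplification Persists for Gaussian Models

Multimodality is not the only cause. The next result is proved in Appendix A.2.

**Theorem 2.** *If $d\ge Cr^2n(n+mr)$ and*
$$\rho\le\min\Big\{\tfrac1{10},\ c\,(\epsilon+n^{-1/2})\max(1,\sqrt\kappa/r)\Big\},$$
*then $\mathcal R_{\rm LC}(\rho)\ge1/2$. This holds even if $P$ and $Q$ are known to be Gaussian with a common covariance.*

Some restriction on $m$ is necessary for Gaussian models, since $d+1$ queries identify them.

## 4. An Optimal Robust Test for Unnormalized Models

Let $f=\log(\tilde q/\tilde p)$, and let $Y$ be obtained from $X$ through a $P$-reversible Markov kernel $K$. The difference $f(X)-f(Y)$ involves no normalizing constant. It is symmetric about zero when $X\sim P$, and it tends to be positive when $X\sim Q$.

> **Algorithm 1: Robust reversal test.**
>
> *Input:* data; kernel $K$; odd function $\psi:\mathbb R\to[-1,1]$; stake $\beta\in(0,1/4]$; tolerance $\eta$; level $\alpha$.
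>
> 1. Draw $Y_i\sim K(X_i,\cdot)$ independently for $i=1,\dots,n$.
> 2. Set $\Psi_i=\psi(f(X_i)-f(Y_i))$.
> 3. Reject $H_0$ if $\prod_{i=1}^n(1+\beta\Psi_i)\ge e^{2n\beta\eta}/\alpha$.

The use of reversibility is due to Besag and Clifford (1989), and the contrast $f(X)-f(Y)$ is familiar from Hinton (2002). Clipping goes back to Huber (1965), and product tests corrected for contamination appear in Saha and Ramdas (2024). What we add is the power analysis and its optimality.

### 4.1 Guarantees for a General Reversible Kernel

The following result, proved in Appendix A.3, allows total variation neighborhoods. These contain Huber's neighborhoods and density-band models.

**Theorem 3.** *Let $P,Q$ have positive densities, let $K$ be $P$-reversible, and let $X\sim P$ and $Y\sim K(X,\cdot)$. In parts 2 and 3, assume $\mathrm{TV}(P,Q)\ge\rho$, $\mathrm{TV}(F,Q)\le\eta$ and $\gamma\in(0,1]$.*

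1. *(Calibration) If $\mathrm{TV}(F,P)\le\eta$, Algorithm 1 rejects with probability at most $\alpha$.*
2. *(Power from a spectral gap) Suppose $\frac12\mathbb E(u(X)-u(Y))^2\ge\gamma\mathrm{Var}_P(u)$ for all bounded $u$. Take $\psi(t)=\max\{-1,\min(1,2t/\rho)\}$ and $\beta=\rho/24$. If $\eta\le\gamma\rho/40$, the Type-II error is at most $\alpha^{-1}e^{-n\gamma\rho^2/192}$.*
3. *(Power from conductance) Suppose $\Pr(X\in A,Y\notin A)\ge\gamma P(A)P(A^{\mathsf c})$ for all $A$. Take $\psi=\mathrm{sign}$ and $\beta=\gamma\rho/8$. If $\eta\le\gamma\rho/20$, the Type-II error is at most $\alpha^{-1}e^{-n\gamma^2\rho^2/32}$.*

### 4.2 Choosing the Kernel

Any Metropolis–Hastings kernel gives a valid test. To match the lower bounds, we use overdamped Langevin dynamics for $\mathcal M_{\rm PI}$ and kinetic Langevin dynamics for $\mathcal M_{\rm LC}$, simulated in parallel. The proof is in Appendix A.4.

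**Theorem 4.** *Let $\alpha\le1/2$, $\rho\le1$, $r\ge C\log(3nd\kappa)$ and $\kappa_r=\max(1,\kappa/r)$. Suppose that one of the following holds:*

1. *$\mathcal M=\mathcal M_{\rm PI}$, $\ m\ge C(n\kappa)^3d$, and $\rho\ge C\big(\epsilon\kappa_r+\sqrt{\kappa_r\log(1/\alpha)/n}\big)$;*
2. *$\mathcal M=\mathcal M_{\rm LC}$, $\ m\ge C(n\kappa)^3\sqrt d$, and $\rho\ge C\big(\epsilon+\sqrt{\log(1/\alpha)/n}\big)\max(1,\sqrt\kappa/r)$.*

*Then there is an $(r,m)$-test with both errors at most $\alpha$, for every $P\in\mathcal M$ and every model $Q$ with $\mathrm{TV}(P,Q)\ge\rho$. Its Type-I error is at most $\alpha$ for every model $P$ with a $\kappa$-Lipschitz score.*

Combining this with Theorems 1 and 2 gives our main result.

**Corollary 5.** *Let $r\ge C\log(3nd\kappa)$.*

1. *If $m\ge C(n\kappa)^3d$ and $d\ge C\Lambda$, then, up to a factor $C\Lambda^3$,*
$$\rho^*_{\rm PI}\ \asymp\ \min\big\{1,\ \epsilon\kappa_r+\sqrt{\kappa_r/n}\big\}.$$
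2. *If $m\ge C(n\kappa)^3\sqrt d$ and $d\ge Cr^2n(n+mr)$, then, up to universal constants,*
$$\rho^*_{\rm LC}\ \asymp\ \min\big\{1,\ (\epsilon+n^{-1/2})\max(1,\sqrt\kappa/r)\big\}.$$

**Remark 4 (Unknown alternatives).** Suppose the alternative is one of countably many tilts $\tilde q_j=e^{f_j}\tilde p$ with known $f_j$, and choose weights $\pi_j$ summing to one. Run the $j$-th test at level $\alpha\pi_j$ on the same paths, and reject if any of them does. By a union bound, this GOF test has level $\alpha$. It detects $Q_j$ under the conditions of Theorem 4 with $\alpha\pi_j$ in place of $\alpha$. Neither the contamination term nor the number of evaluations of $P$ changes.

## 5. Conclusion and Discussion

We determined how much simulation a robust test of an unnormalized model needs. Fix a small distance $\rho$ and consider Poincaré models. With clean data, a logarithmic number of rounds and a sample of size of order $\kappa$ suffice. When $\epsilon$ is a small constant fraction of $\rho$, about $\kappa$ rounds are necessary at any polynomial sample size. That is enough time for the Langevin diffusion to decorrelate from its starting point. In the worst case, full robustness therefore requires the simulation that Stein tests were designed to avoid.

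Two gaps remain. The Poincaré rate is determined only up to logarithms. The log-concave rate is determined only for budgets $m$ between roughly $\sqrt d$ and $d$, and we do not know whether wider rounds help there.

## Appendix A. Proofs of Theoretical Results

Notation introduced in a subsection is local to it. The *view* of a test consists of its data, its randomness and the answers it receives. If a prior on null instances and a prior on alternative instances give views within total variation distance $1/2$, then the risk is at least $1/2$.

### A.1 Proof of Theorem 1

*Overview of proof.* We build a random layered graph, in the spirit of the glued trees of Childs et al. (2003), and turn it into a smooth density. A small irregularity in the middle layer changes the weight of one mode. Lemma 6 shows that the models lie in the class. Lemma 7 constructs the contamination. Lemma 8 shows that the irregularity cannot be detected in $r$ rounds.

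By (1), we may assume $\rho>n^{-1/2}/4$. Set
$$i=\lfloor1/(10\rho)\rfloor,\qquad a=1+1/i,\qquad T=2n+60mr,\qquad\ell=1+\big\lceil3\sqrt{r\log(4Tr)}\big\rceil.$$
Then $i\le\sqrt n$, $\ a\le2$, $\ 10\rho\le a-1\le20\rho$ and $\ell^2\le Cr\Lambda$. Let $N$ be the smallest multiple of $4i$ exceeding $C_0T^2$, where $C_0$ is a large constant.

**The graph.** For $\tau\in\{1,a\}$, the graph $G_\tau$ has layers $-\ell,\dots,\ell$. Its vertices carry half-edges, called stubs, that point up or down.

- Layer $-\ell$ has $N/2$ *ports*, each with two up-stubs.
- Layer $\ell$ has $\tau N/2$ *wells*, each with two down-stubs.
- Layer $0$ has $(3-\tau)N/4$ vertices with two stubs each way, and $(\tau-1)N/2$ vertices with one down-stub and three up-stubs.
- Every other layer $j$ has $N/2$ vertices if $j<0$ and $\tau N/2$ if $j>0$, each with two stubs each way.

Match the up-stubs of layer $j$ to the down-stubs of layer $j+1$ uniformly at random. This gives the edges of *level* $j$. There are $N$ of them if $j<0$, and $\tau N$ if $j\ge0$. The ports have fixed public labels. The other vertices, at most $2\ell N$ in number, receive distinct uniformly random labels from a set of $\ell N^2$ private labels.

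**The densities.** Assign to each possible label $v$ a fixed unit vector $z_v\in\mathbb R^{d_0}$, with $|\langle z_v,z_{v'}\rangle|\le1/100$ for $v\ne v'$. Random sign vectors show that this is possible with $d_0\le C\Lambda$. Draw each edge as a segment, and join each port to the origin by two further edges, called *spokes*. Let $\sigma_e$ be the uniform probability measure on the segment of $e$. For a number $W\in[100\ell,\kappa]$ chosen below, define
$$\nu_0=\sum_{\text{spokes}}\sigma_e,\qquad\nu_-=\sum_{\text{levels}<0}\sigma_e,\qquad\nu_+=\sum_{\text{levels}\ge0}\sigma_e+2(W-\ell)\sum_{\text{wells }v}\delta_{z_v}.$$
Their masses are $N$, $\ell N$ and $\tau WN$. Put $\nu=\nu_0+\nu_-+\nu_+$.

Let $k=\lceil800d_0+50\log\kappa\rceil\le C\Lambda$, and let $g$ be the density of $\mathcal N(0,I/k)$. Let $\varphi$ be the probability density proportional to $g\chi^k$, where
$$\chi(x)=\big(1-(20|x|-1)_+^3\big)_+.$$
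Then $\varphi$ is $\mathcal C^2$ and is supported in the ball of radius $1/10$. By Markov's inequality, $g$ gives mass at least $1/2$ to $\{\chi=1\}$, so $g\chi^k\le\varphi\le2g\chi^k$. By Gaussian concentration, $g$ gives mass at most $e^{-k/50}\le1/W$ to $\{|x|>1/4\}$. Since $\chi$ is concave on its support, both $g$ and $\varphi$ are $k$-strongly log-concave. Their Poincaré constants are therefore at most one (Bakry et al., 2014).

Fix a smooth radial function $\omega$ with values in $[0,1]$, equal to $0$ for $|x|\le1/4$ and to $1$ for $|x|\ge1/2$. Set
$$w=a^{\omega},\qquad\tilde p_\tau=WNg+\varphi*\nu,\qquad\tilde q_\tau=w\,\tilde p_\tau.$$
Every segment other than a spoke stays at distance at least $0.7$ from the origin. Hence $w=a$ on the supports of $\varphi*\nu_\pm$.

**Lemma 6.** *For every realization of $G_\tau$, the log-densities of $P_\tau$ and $Q_\tau$ have Hessians bounded by $Ck^2$, and both Poincaré constants are at most $100\ell W$.*

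*Proof.* Outside the ball of radius $1.1$, $\tilde p_\tau$ is a multiple of $g$. For the Hessian bound we may thus assume $|x|\le2$, where $|\nabla g|\le Ckg$ and $\|\nabla^2g\|\le Ck^2g$. Differentiation also gives $|\nabla\varphi|\le Ckg\chi^{k-2}$ and $\|\nabla^2\varphi\|\le Ck^2g\chi^{k-2}$. Separating the cases $\chi(y)\ge e^{-6}$ and $\chi(y)<e^{-6}$ shows that, for every $y$,
$$g(y)\chi(y)^{k-2}\le e^{12}\varphi(y)+e^{-2k}g(0)\le e^{12}\varphi(y)+g(x).$$
Take $y=x-z$ and integrate against $\nu(dz)$, whose mass is at most $3WN$. We obtain $|\nabla\tilde p_\tau|\le Ck\tilde p_\tau$ and $\|\nabla^2\tilde p_\tau\|\le Ck^2\tilde p_\tau$, which bounds the Hessian of $\log\tilde p_\tau$. The Hessian of $\log w$ is bounded by $C$.

For the Poincaré inequality, let $u$ be smooth and compactly supported, and set $\bar u=\varphi*u$. Since $\varphi\le2g$, we have $(\bar u(0)-\mathbb E_gu)^2\le2\mathrm{Var}_g(u)$. Therefore
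$$\int(u-\bar u(0))^2g\le3\int|\nabla u|^2g.$$
The Poincaré inequality for the translates of $\varphi$ gives
$$\int(u-\bar u(0))^2\,\varphi*\nu\le\int|\nabla u|^2\,\varphi*\nu+\int(\bar u(z)-\bar u(0))^2\,\nu(dz).$$

To bound the last term, route each point $z$ down to the origin, choosing uniformly among the downward edges at each vertex. A route uses at most $2\ell+1$ edges, each of length at most $2$. By the Cauchy–Schwarz and Jensen inequalities,
$$(\bar u(z)-\bar u(0))^2\le4(2\ell+1)\sum_{e\in\text{route}}\int|\nabla u|^2\,\varphi*\sigma_e.$$
The expected $\nu$-mass routed through an edge of the top level is $W-\ell+1$. Its maximum over the edges of a level grows by at most one per level, except at layer $0$, where it may also triple. It therefore never exceeds $3W+\ell+1\le4W$. The last term is thus at most $48\ell W\int|\nabla u|^2\,\varphi*\nu$, and $P_\tau$ has Poincaré constant at most $50\ell W$. Multiplying the density by $w\in[1,2]$ at most doubles this constant. ∎

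Now choose $W=\kappa/(C_1k^2\ell)$ with $C_1$ a large constant. If $W<100\ell$, then $\bar\kappa\le C$ and the theorem follows from (1). Otherwise
$$W/\ell\ge c\bar\kappa.\tag{3}$$
By Lemma 6, shrinking space by the factor $\sqrt{100\ell W}$ and appending $d-d_0$ independent standard Gaussian coordinates puts all these models in $\mathcal M_{\rm PI}$. Both operations are known to the test, so we suppress them.

We compare two experiments. In the *alternative experiment*, the models are $(\tilde p_1,\tilde q_1)$ and the data have law $Q_1$, which is proportional to
$$w\,(WNg+\varphi*\nu_0)+a\,\varphi*\nu_-+a\,\varphi*\nu_+.\tag{4}$$
In the *null experiment*, the models are $(\tilde p_a,\tilde q_a)$ and the data have the law $F$ proportional to
$$w\,(WNg+\varphi*\nu_0)+a\,\varphi*\nu_-+\varphi*\nu_+.\tag{5}$$

**Lemma 7.** *We have $\mathrm{TV}(P_\tau,Q_\tau)\ge\rho$ for both values of $\tau$. Moreover, $F\ge(1-30\rho\ell/W)P_a$ and $\chi^2(F\,\|\,P_a)\le600\rho^2\ell/W$.*

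*Proof.* Let $b_0=P_\tau(|x|\le1/4)$ and $b_1=P_\tau(|x|\ge1/2)$. Since $W\ge100\ell$, we have $b_0b_1\ge0.99\tau/(\tau+1.02)^2\ge1/5$. Also $Q_\tau(|x|\le1/4)\le b_0/(1+(a-1)b_1)$. Hence $\mathrm{TV}(P_\tau,Q_\tau)\ge(a-1)b_0b_1/2\ge\rho$.

Write (5) as $(1+\zeta)\tilde p_a$, so that $0\le\zeta\le a-1\le20\rho$. We have $\int\zeta\tilde p_a\le(a-1)(2+\ell)N$ and $\int\tilde p_a\ge2WN$. Thus $\mathbb E_{P_a}\zeta\le30\rho\ell/W$. The remaining claims follow from $F\ge P_a/(1+\mathbb E_{P_a}\zeta)$ and $\chi^2(F\,\|\,P_a)\le\mathbb E_{P_a}\zeta^2$. ∎

**Lemma 8.** *For any $(r,m)$-test, the views in the two experiments, averaged over the graphs, are within total variation distance $1/4$.*

*Proof.* *Step 1: reduction to the graph.* An observation from (4) or (5) can be generated, with no further knowledge of the graph, from a *token*. The token is empty for the first summand. Otherwise it is the unordered pair of labels of a uniform edge from a random, undisclosed level, or the label of a uniform well. In both experiments, each level has weight $aN$ and the wells have total weight $a(W-\ell)N$. The kind and level of a token therefore have the same law in both.

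A *label query* returns "unused", or else the labels of the neighbors of that vertex and whether it is a well. A density query at $x$ can be answered with at most 12 label queries, as follows. Only edges and wells within distance $1/10$ of $x$ matter, so we may assume $|x|\le1.1$. Spokes are public. Every other such edge or well has a vertex $v$ with $\langle x,z_v\rangle\ge1/3$. If $J$ labels satisfy this inequality, summing gives $J/3\le1.1\sqrt{J+J^2/100}$, so $J\le12$.

It thus suffices to treat an algorithm that receives $n$ tokens and makes $r$ rounds of $12m$ label queries. It meets at most $T$ vertices and labels.

*Step 2: reduction to a forest.* Reveal the graph only as needed. Whenever a token or the partner of a stub is required, draw uniformly from all stubs on the relevant side of the level, and redraw a partner if it is already matched. Draw private labels in the same way. Call each of the following a failure.

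- A drawn stub belongs to a vertex already met, or to a port already queried. This has conditional probability at most $3T/N$.
- A drawn private label has already been seen or queried. This has conditional probability at most $T/(\ell N^2)$.
- A queried private label that has not been seen is in use. This has conditional probability at most $2\ell N/(\ell N^2-T)$.

Here "already queried" includes the whole current round. Some failure occurs with probability at most $CT^2/N\le1/16$.

Until a failure, the experiment agrees with the following *forest game*. The vertices of the tokens, and unseen ports that are queried, become roots. Querying a node creates a new child for each of its free stubs. The stub pattern of each new node is that of the owner of an independent uniform stub on the relevant side. New nodes, other than queried ports, get independent uniform labels, public in layer $-\ell$ and private elsewhere. Unseen private labels are reported as unused. The game aborts if a drawn label has already been seen or queried. In this game, every node has depth at most $r$.

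*Step 3: removing the dependence on $\tau$.* Call a node *blank* if it lies in layer $0$ or descends from a node in layer $0$. In the *blank game*, blank nodes always have private labels and three children, and are never wells. The other rules are unchanged. By Step 1, the law of the blank game is the same in both experiments.

Couple the two games as follows. Below each topmost blank node, draw in advance the layers of all potential descendants according to the forest game, listing children in uniformly random order. The blank game ignores these layers. The two games agree until a blank node in layer $\pm\ell$ is created. The blank game creates at most $T$ nodes, and chooses them independently of the layers drawn in advance. It is therefore enough to bound the probability that one fixed branch $S_0=0,S_1,\dots$ reaches $\pm\ell$ within $r$ steps.

Away from layers $0$ and $\pm\ell$, the step $\xi_j=S_j-S_{j-1}$ is repeated with probability $2/3$. So $S_j+\xi_j/2$ is a martingale there, with each increment confined to an interval of length $3$. An excursion from layer $0$ to layer $\pm\ell$ moves this martingale by $\ell-1$ in the direction of its first step. The excursion can start at $r$ different times. By the Azuma–Hoeffding inequality, the two games differ with probability at most
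$$Tr\exp\Big(-\frac{2(\ell-1)^2}{9r}\Big)\le\frac1{16}.$$
Each experiment is thus within $1/8$ of the blank game. ∎

*Proof of Theorem 1.* By (3), if $c$ is small enough, then either $30\rho\ell/W\le\epsilon$ or $300n\rho^2\ell/W\le1/16$. In the first case, $F\in\mathcal P(P_a;\epsilon)$ by Lemma 7, and Lemma 8 finishes the proof. In the second case, replace $F$ by $P_a$ in the null experiment. By Lemma 7 and Pinsker's inequality, this changes the view by at most $1/4$. The two views are then within $1/2$. ∎

### A.2 Proof of Theorem 2

*Overview of proof.* We split the mean shift between $P$ and $Q$ into a short vector, which contamination can imitate, and a remainder that low powers of the precision matrix cannot detect. After a random rotation, a test with $r$ rounds has access only to such low powers. This last step adapts the block Krylov reduction of Chewi et al. (2023).

By (1), we may assume $\sqrt\kappa\ge2r$. Let $K=2r+1$, and let $T_K$ be the Chebyshev polynomial of degree $K$. Define
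$$R(\lambda)=\omega\,T_K\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big),\qquad\omega=1\Big/T_K\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Let $1=\lambda_0<\dots<\lambda_K=\kappa$ be the points with $R(\lambda_i)=(-1)^i\omega$. Let $A$ be a symmetric matrix with these eigenvalues, each of multiplicity at least $D=\lfloor d/(K+1)\rfloor$. Choose a unit eigenvector $e_i$ for each $\lambda_i$, and let $H$ be their span. Write $\|x\|_A^2=\langle x,Ax\rangle$.

**Lemma 9.** *There are $u,v\in H$ such that $\theta=u+v$ and $b=A\theta$ satisfy $\|\theta\|_A=3\rho$,*
$$\|u\|_A^2+\|v\|_A^2\le1,\qquad\|u\|_A\le36\rho r/\sqrt\kappa,\qquad\langle A^kb,v\rangle=0\quad(1\le k\le K).$$

*Proof.* Take $\theta=\sum_i\theta_ie_i$ with $\lambda_i^2\theta_i^2\propto\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$, scaled so that $\|\theta\|_A=3\rho$. Set $v=R(A)\theta$ and $u=\theta-v$. Then $\langle A^kb,v\rangle$ is proportional to $\sum_i\lambda_i^{k-1}\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. For $1\le k\le K$, this is a divided difference of order $K$ of a polynomial of lower degree, so it vanishes.

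Since $1-R$ has no constant term, it follows that $\langle u,Av\rangle=\langle(I-R(A))b,v\rangle=0$. This gives the first inequality. Also $\|v\|_A=3\rho\omega$, and $\omega=1/\cosh(Ky)$ with $y=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le4/\sqrt\kappa$. Hence $\|u\|_A=3\rho\tanh(Ky)\le36\rho r/\sqrt\kappa$. ∎

If $c$ is small enough, then either $\|u\|_A\le2\epsilon$ or $\sqrt n\|u\|_A\le1/2$. In the first case, let $S$ have density proportional to the maximum of the densities of $\mathcal N(0,A^{-1})$ and $\mathcal N(u,A^{-1})$. In the second case, let $S=\mathcal N(0,A^{-1})$.

Draw $\mu\sim\mathcal N(0,A^{-1})$, and let $X_j=\mu+\zeta_j$ with independent $\zeta_j\sim S$. Put $\mu_0=\mu$ and $\mu_1=\mu-v$. In experiment $h\in\{0,1\}$, the models are
$$\log\tilde p_h(x)=-\tfrac12\langle x,Ax\rangle+\langle A\mu_h,x\rangle,\qquad\log\tilde q_h(x)=\log\tilde p_h(x)+\langle b,x\rangle.$$
Then $\mathrm{TV}(P_h,Q_h)\ge\rho$, while $P_0=\mathcal N(\mu,A^{-1})$ and $Q_1=\mathcal N(\mu+u,A^{-1})$. In the first case, the data law lies in both $\mathcal P(P_0;\epsilon)$ and $\mathcal P(Q_1;\epsilon)$. In the second case it is $P_0$, and replacing it by $Q_1$ in experiment $1$ changes the view by at most $1/4$.

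Finally, rotate the data and the models by an independent Haar-distributed orthogonal matrix $O$. It remains to show that the two views are within $1/4$.

**Lemma 10.** *Let $g_1,\dots,g_{mr}$ be independent standard Gaussian vectors, and let $\mathcal V$ be the list $(b,A\mu_h,X_1,\dots,X_n,g_1,\dots,g_{mr})$. The view can be generated, by a randomized rule that does not depend on $h$, from the array*
$$\mathcal G_h=\big(\langle y,A^ky'\rangle:\ y,y'\in\mathcal V,\ 0\le k\le2r\big).$$

*Proof.* Give the test $Ob$ and $OA\mu_h$ as well as the data $OX_j$. A query at $x$ is then answered by the vector $OAO^\top x$.

Reveal $O$ gradually. At each stage it is known on a subspace $L$, and conditionally it is a uniformly distributed isometry from $L^\perp$ to $(OL)^\perp$. To evaluate $Oy$, send the component of $y$ in $L^\perp$ to a vector of the same length with a fresh uniform direction in $(OL)^\perp$. To evaluate $O^\top x$, send the component of $x$ in $(OL)^\perp$ to a vector of the same length along the projection of the next unused $g_l$ on $L^\perp$. That direction is uniform, as required.

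In each round, first evaluate $O^\top x$ for all queries, and then apply $O$ to the vectors $AO^\top x$. By induction, after $j$ rounds $L$ is spanned by linear combinations of the vectors $A^ky$ with $y\in\mathcal V$ and $k\le j$. The coefficients of these combinations, and all vectors shown to the test, are computed from fresh randomness and inner products of such combinations. These inner products are determined by $\mathcal G_h$. ∎

**Lemma 11.** *Let $W$ be a standard $s\times s$ Wishart matrix with $\nu\ge2s+6$ degrees of freedom. For any fixed symmetric $M$, the laws of $W$ and $W+M$ are within total variation distance $\|M\|_F/\sqrt\nu$.*

*Proof.* The density $\pi(W)\propto\det(W)^{(\nu-s-1)/2}e^{-\mathrm{tr}W/2}$, extended by zero, is $\mathcal C^2$. The distance is at most $\frac12\int|\partial_M\pi|\le\frac12\sqrt I$, where
$$I=-\mathbb E\,\partial_M^2\log\pi=\frac{\nu-s-1}2\,\mathbb E\,\mathrm{tr}(W^{-1}MW^{-1}M).$$
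The second moments of the inverse Wishart law (von Rosen, 1988) give
$$\mathbb E\,\mathrm{tr}(W^{-1}MW^{-1}M)=\frac{(\nu-s-1)\|M\|_F^2+(\mathrm{tr}M)^2}{(\nu-s)(\nu-s-1)(\nu-s-3)}.$$
Since $(\mathrm{tr}M)^2\le s\|M\|_F^2$, we get $I\le2\|M\|_F^2/\nu$. ∎

*Proof of Theorem 2.* Consider the $s=1+n+mr$ vectors
$$A^{1/2}\mu_h,\qquad A^{1/2}(X_j-\mu_h),\qquad g_l.$$
Their components in $H^\perp$ are independent standard Gaussian vectors, independent of their components in $H$. Condition on the components of $\mu$, $\zeta_j$ and $g_l$ in $H$.

The entries of $\mathcal G_h$ that involve $b$ are now fixed. They do not depend on $h$, because $\langle b,A^kA(\mu_0-\mu_1)\rangle=\langle A^{k+1}b,v\rangle=0$ for $k\le2r$ by Lemma 9.

The other entries are a function, the same for both $h$, of the Gram matrices of the projections of the $s$ vectors on the eigenspaces of $A$. The $i$-th Gram matrix is $W_i+y_{i,h}y_{i,h}^\top$. Here the $W_i$ are independent Wishart matrices with at least $D-1$ degrees of freedom, and $y_{i,h}\in\mathbb R^s$ lists the coordinates along $e_i$.

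We have $\mathbb E|y_{i,0}|^2\le3s$ and $|y_{i,1}-y_{i,0}|=t_i\sqrt{n+1}$, where $\sum_it_i^2=\|v\|_A^2\le1$. Thus
$$\mathbb E\big\|y_{i,1}y_{i,1}^\top-y_{i,0}y_{i,0}^\top\big\|_F\le5t_i\sqrt{(n+1)s}.$$
Lemma 11 and the Cauchy–Schwarz inequality show that the laws of $\mathcal G_0$ and $\mathcal G_1$ are within
$$5\sqrt{(K+1)(n+1)s/(D-1)}.$$
This is at most $1/4$ when $d\ge Cr^2n(n+mr)$. Lemma 10 transfers the bound to the views. ∎

### A.3 Proof of Theorem 3

*Overview of proof.* Lemma 12 reduces the theorem to bounds on two moments of $\Psi_i$. We obtain these by slicing the likelihood ratio into levels.

**Lemma 12.** *Let $\Psi_1,\dots,\Psi_n\in[-1,1]$ be independent with common law $G$, and apply Step 3 of Algorithm 1.*

1. *If $G$ is within total variation distance $\eta$ of a law with mean zero, the rejection probability is at most $\alpha$.*
2. *Suppose $G$ is within $\eta$ of a law with mean $\mu'\ge\mu$ and second moment at most $v\mu'$, where $v\ge2$. If $\beta=1/(4v)$ and $\eta\le\mu/20$, the acceptance probability is at most $\alpha^{-1}e^{-n\mu/(16v)}$.*

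*Proof.* In the first case $\mathbb E(1+\beta\Psi_i)\le e^{2\beta\eta}$, and Markov's inequality applies. In the second case, use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$. Since the range of $(1+\beta\Psi_i)^{-1}$ has length at most $3\beta$,
$$\mathbb E(1+\beta\Psi_i)^{-1}\le1-\beta\mu/2+3\beta\eta.$$
By Markov's inequality, the acceptance probability is at most $\alpha^{-1}e^{n\beta(5\eta-\mu/2)}\le\alpha^{-1}e^{-n\beta\mu/4}$. ∎

*Proof of Theorem 3.* Let $h=dQ/dP$, $\Delta=\log(h(X)/h(Y))$ and $\Psi=\psi(\Delta)$. The pair $(X,Y)$ is exchangeable and $\psi$ is odd, so $\mathbb E\Psi=0$. This proves part 1.

Write $\mathbb E_Q$ for expectation when the starting point has law $Q$. In parts 2 and 3, $\Psi$ has the sign of $\Delta$, so exchangeability gives
$$\mathbb E_Q\Psi=\tfrac12\mathbb E\big[|h(X)-h(Y)|\,|\Psi|\big],\qquad\mathbb E_Q\Psi^2=\tfrac12\mathbb E\big[(h(X)+h(Y))\Psi^2\big].\tag{6}$$
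Let $X'$ be an independent copy of $X$.

For part 2, put $\lambda=\rho/2$ and $u_s=\min\{1,\lambda^{-1}\log_+(h/s)\}$ for $s>0$. Each $u_s$ is nondecreasing in $h$, and $\int_0^\infty u_s\,ds=c_\lambda h$ with $c_\lambda\le1$. Hence $\int_0^\infty|u_s(X)-u_s(Y)|\,ds\le|h(X)-h(Y)|$. We also have $|u_s(X)-u_s(Y)|\le|\Psi|$. By (6) and the spectral gap,
$$\mathbb E_Q\Psi\ge\int_0^\infty\tfrac12\mathbb E(u_s(X)-u_s(Y))^2\,ds\ge\gamma\int_0^\infty\mathrm{Var}_P(u_s)\,ds.$$
Now
$$\mathrm{Var}_P(u_s)\ge\Pr\big(u_s(X)=1,\ u_s(X')=0\big)=\Pr\big(h(X')\le s\le e^{-\lambda}h(X)\big).$$
Integrating over $s$ and applying Jensen's inequality gives
$$\mathbb E_Q\Psi\ge\gamma\,\mathbb E\big(e^{-\lambda}h(X)-1\big)_+\ge\gamma\big(\mathrm{TV}(P,Q)-\lambda\big)\ge\gamma\rho/2.$$
Moreover,
$$\frac{|h(X)-h(Y)|}{h(X)+h(Y)}=\tanh(|\Delta|/2)\ge\lambda|\Psi|/3.$$
So (6) gives $\mathbb E_Q\Psi^2\le(6/\rho)\mathbb E_Q\Psi$. Apply Lemma 12 with $\mu=\gamma\rho/2$ and $v=6/\rho$.

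For part 3, (6) gives
$$\mathbb E_Q\Psi=\int_0^\infty\Pr\big(h(X)>s\ge h(Y)\big)\,ds\ge\gamma\,\mathbb E\big(h(X)-h(X')\big)_+\ge\gamma\rho.$$
Apply Lemma 12 with $\mu=\gamma\rho$ and $v=2/(\gamma\rho)$. ∎

### A.4 Proof of Theorem 4

*Overview of proof.* We verify the assumptions of Theorem 3 for the exact diffusions. We then simulate them by Picard iteration, following Shen and Lee (2019) and Anari et al. (2024). Paths on which the score is very large are counted as evidence against $P$. This is why no regularity assumption on $Q$ is needed.

**The exact kernels.** Let $k=1$ in case 1 and $k=2$ in case 2. Let $Z$ be a standard Brownian motion. For $k=1$, the dynamics are $dX=s_p(X)du+\sqrt2\,dZ$. For $k=2$, they are
$$dX=V\,du,\qquad dV=(s_p(X)-V)\,du+\sqrt2\,dZ,\qquad V_0\sim\mathcal N(0,I).$$
Put $J=r-1$ and $t=\min\{1,J/(6\kappa^{1/k})\}$, and let $K$ be the kernel from $X_0$ to $X_t$. If $X_0\sim P$, both processes are stationary. Both are then invariant under time reversal, combined with a change of sign of $V$ when $k=2$. So $K$ is $P$-reversible.

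For $k=1$, the Poincaré inequality gives the spectral gap $\gamma=1-e^{-t}\ge c/\kappa_r$ (Bakry et al., 2014).

For $k=2$, we use Theorem 1 of Cao et al. (2023). For $P\in\mathcal M_{\rm LC}$ and unit friction, it states that the kinetic semigroup at time $T$ has norm at most $Ce^{-cT}$ on the mean-zero functions of $L^2(P\otimes\mathcal N(0,I))$. Hence there is a universal $T_0\ge1$ with
$$\Pr(X_0\in A,X_T\notin A)\ge\tfrac12P(A)P(A^{\mathsf c})\qquad(T\ge T_0).$$
Take $T=t\lceil T_0/t\rceil$. A path that goes from $A$ to its complement does so across one of the $\lceil T_0/t\rceil$ steps of length $t$. By stationarity and a union bound, the conductance condition holds with $\gamma=t/(4T_0)\ge c\min(1,r/\sqrt\kappa)$.

**Large scores.** Both dynamics can be written as
$$X_u=\xi_u+\int_0^uG(u-w)s_p(X_w)\,dw.\tag{7}$$
Here $\xi$ is the Gaussian process obtained by setting the score to zero. We have $G=1$ for $k=1$, and $G(u)=1-e^{-u}$ for $k=2$.

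Set $B=C_2n\kappa^2\sqrt d$ and $M=\lceil C_3n^2\kappa^3d^{1/k}\rceil$, choosing first $C_2$ and then $C_3$ large. Divide $[0,t]$ into $M$ equal cells. For a path $x$, let $\Phi(x)=1$ if $|s_p|>B$ at some grid point of the path. Otherwise let $\Phi(x)=\psi(f(x_0)-f(x_t))$. Here $\psi$ is as in part 2 of Theorem 3 when $k=1$, and as in part 3 when $k=2$. Write $\Psi=\psi(f(X_0)-f(X_t))$.

Integration by parts gives $\mathbb E_P|s_p|^2\le\kappa d$. If $X_0\sim P$, stationarity, (7) and the Lipschitz bound then give $\mathbb E\sup_{u\le t}|s_p(X_u)|\le C\kappa^{3/2}\sqrt d$. So the law of $\Phi(X)$ is within $1/n$ of that of $\Psi$, which has mean zero.

If $X_0\sim Q$, we use $\Psi\le\Phi(X)\le1$ and $\Phi(X)^2\le\Psi^2+2(\Phi(X)-\Psi)$. Since $v\ge2$, the variable $\Phi(X)$ satisfies the moment conditions of Lemma 12 with the same $\mu$ and $v$ as $\Psi$.

**Lemma 13.** *From any starting point, $r$ rounds of $M+1$ queries generate a variable within total variation distance $1/n$ of $\Phi(X)$.*

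*Proof.* Let $\bar s$ be the projection of $s_p$ on the ball of radius $2B$, which is still $\kappa$-Lipschitz. Let $\bar X$ solve (7) with $\bar s$ in place of $s_p$. Write $[w]$ for the last grid point not after $w$, and define
$$X^0=\xi,\qquad X^{j+1}_u=\xi_u+\int_0^uG(u-w)\,\bar s(X^j_{[w]})\,dw.$$
The grid values of $X^J$ take $J$ rounds to compute, and one more round gives $\Phi(X^J)$.

Within a cell, each of $X^J$ and $\bar X$ oscillates by at most $2B/M$ plus the oscillation of $\xi$. The latter has second moment at most $Cd/M^k$. Since $0\le G(u)\le u^{k-1}$, induction on $j$ gives
$$\kappa\sup_{u\le t}|X^J_u-X^{J-1}_u|\le2B\,\frac{(\kappa t^k)^J}{(kJ)!}\le2B\,2^{-J}.$$

The process $X^J$ solves the equation of $\bar X$ with $Z$ replaced by $Z+2^{-1/2}\int e$, where $e_w=\bar s(X^{J-1}_{[w]})-\bar s(X^J_w)$ is bounded and adapted. By Girsanov's theorem and Pinsker's inequality, the squared total variation distance between the laws of $X^J$ and $\bar X$ is at most
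$$\frac18\,\mathbb E\int_0^t|e_w|^2dw\le C\Big(B^24^{-J}+\frac{\kappa^2B^2}{M^2}+\frac{\kappa^2d}{M^k}\Big)\le\frac1{4n^2}.$$

By Markov's inequality and a union bound, $\bar X$ oscillates by at most $B/\kappa$ in every cell, except with probability $C\kappa^2d/B^2\le1/(2n)$. On this event, if the score has norm at most $B$ at a grid point, it has norm at most $2B$ along $\bar X$ throughout the next cell. The projection is then inactive in that cell. Hence $\bar X$ and $X$ agree up to the first grid point at which the norm of the score exceeds $B$, and so $\Phi(\bar X)=\Phi(X)$. ∎

*Proof of Theorem 4.* Apply Lemma 13 to all observations in parallel, which takes $n(M+1)\le m$ queries per round. Apply Step 3 of Algorithm 1 to the resulting variables, with $\eta=\epsilon+2/n$ and $\beta$ as in Theorem 3.

Under $H_0$, their law is within $\eta$ of a law with mean zero. This used only the Lipschitz bound on the score, and Lemma 12 gives the level.

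Under $H_1$, their law is within $\eta$ of that of $\Phi(X)$ with $X_0\sim Q$. The assumed lower bound on $\rho$, together with $\rho\le1$, gives $\eta\le\gamma\rho/40$. It also makes the exponent in part 2 or part 3 of Theorem 3 at least $2\log(1/\alpha)$. By Lemma 12, the Type-II error is at most $\alpha$. ∎

## References

- N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.
- Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 2023. arXiv:1908.04746.
- M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. *Electronic Journal of Statistics*, 2016.
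- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
- K. Chwialkowski, H. Strathmann and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- A. Dombowsky, B. Engelhardt and A. Ramdas. Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845, 2026.
- O. Hagrass, B. Sriperumbudur and K. Balasubramanian. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. *Bernoulli*, 2026.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- P. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
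- P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.
- H. Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- Q. Liu, J. Lee and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.
- X. Liu and F.-X. Briol. On the robustness of kernel goodness-of-fit tests. *Journal of Machine Learning Research*, 2025.
- A. Saha and A. Ramdas. Huber-robust likelihood ratio tests for composite nulls and alternatives. arXiv:2408.14015, 2024.
- A. Schrab and I. Kim. Robust kernel hypothesis testing under data corruption. *AISTATS*, 2025.
- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
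- Z. Sun and S. Zou. Kernel robust hypothesis testing. *IEEE Transactions on Information Theory*, 2023.
- S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
- D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 1988.
- L. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- B. Yuan, W. Guo and Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.
- H. Zhou, B. Wang and M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045, 2024.
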